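# Unbiased score truncation for nonlinear recovery in generative models with heavy tails and outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover the direction of a vector in the range of a generative model from $m$ nonlinear measurements, when the link is unknown and the measurement density is known. Wei, Yang and Wang (2019) obtained a rate of order $m^{-1/2}$ assuming a subgaussian score function and a response with more than four moments. We show that $a$ moments of the response and $b$ directional moments of the score suffice whenever $1/a+1/b<1$ and the Stein coefficient of the link is bounded away from zero. In particular, the Fisher information may be infinite. Adversarial corruption of a fraction $\eta$ of the data adds an error linear in $\eta$. For an $n$-layer ReLU network with $k$ inputs and width at most $d$, the error is $O(\sqrt{kn\log(2d)/m}+\eta)$ at a fixed signal-to-noise ratio. We determine the minimax dependence on that ratio, and we treat higher-order links under moment conditions on the higher-order scores. The main tool is a bounded approximation of the score, within any given plane, that satisfies Stein's identity exactly. The estimator is not computationally efficient.

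## 1. Introduction

A generative model $G:\mathbb R^k\to\mathbb R^d$ with $k\ll d$ can replace sparsity as the prior in compressed sensing (Bora et al., 2017). We consider the single index version of this problem, in which one observes $m$ independent copies of $(x,y)$ with
$$y=f(\langle x,\beta\rangle,\xi),\qquad \beta=G(\theta^*)/\|G(\theta^*)\|.\tag{1}$$
The link $f$ is unknown, the noise $\xi$ is independent of $x$, and $x$ has a known density $p$. With the score $S=-\nabla p/p$, Stein's identity reads $\mathbb E[yS(x)]=\lambda\beta$ for a scalar $\lambda$.

Wei et al. (2019, Theorems 3.1 and 3.2) used this identity to obtain an error of order $\sqrt{k\log(LR/\delta)/m}+\delta$ when $G$ is $L$-Lipschitz on a ball of radius $R$, and of order $\sqrt{kn\log(2d)/m}$ for ReLU networks. They require a subgaussian score and more than four moments of $y$. Their Remark 7.2 regards the first requirement as unlikely to be removable for general $G$, and asks whether it can be weakened for special $G$.

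Suppose instead that $\|y\|_a\le\sigma_y$ and $\|\langle S(x),v\rangle\|_b\le\sigma_S$ for all unit $v$, and put
$$\gamma=1-1/a-1/b>0.$$
If $\gamma<1/2$, then $yS(x)$ can have infinite variance. We show that its mean $\lambda\beta$ cannot be estimated faster than $m^{-\gamma}$, even within model (1). For every $\gamma$, a fraction $\eta$ of outliers forces an error of order $\eta^\gamma$ on this mean.

The scale of the signal can be absorbed into $f$, however, so the object to recover is its direction. We prove that neither barrier applies to the direction.

- **Upper bound.** If $|\lambda|\ge\sigma_y\sigma_S/s$, then for a ReLU prior our estimator has, with probability at least $1-e^{-t}$, error of order at most
$$s^{\max\{1,\,1/(2\gamma)\}}\sqrt{\frac{kn\log(2d)+t}{m}}+s^{1/\gamma}\eta$$
up to sign. Corresponding bounds hold for Lipschitz $G$ and for arbitrary sets of directions. This answers the question in Remark 7.2 of Wei et al. (2019).
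- **Higher-order links.** The same bounds hold for links detected by the Stein identity of any fixed order, under analogous moment conditions.
- **Optimality.** For every connected set of directions, the bounds are minimax optimal up to constants, at constant confidence and for $s$ above a constant.

Clipping the score biases the direction of $\mathbb E[yS]$, so the clipping level ordinarily has to grow with $m$. We construct a different truncation, within any two-dimensional subspace, that changes only the length of this vector. Its level can stay fixed as $m$ grows. Two dimensions are enough to compare two candidate directions, and a tournament completes the estimator.

### 1.1. Related works

Nonlinear recovery with generative priors and Gaussian measurements is studied in (Liu & Scarlett, 2020; Liu et al., 2022). For non-Gaussian measurements, Yang et al. (2017) clip the score under fourth-moment conditions, and Chen & Liu (2024) develop algorithms for generative priors from Stein's identities. Dey et al. (2026) use two moments of the score in a bandit setting. Jalal et al. (2020) allow heavy tails and outliers when the link is linear.

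With finite variance, median-of-means methods attain subgaussian rates (Lugosi & Mendelson, 2019). The closest general result we know is that of Peng et al. (2026), who obtain the local entropy rate plus $\sqrt\eta$ for a mean in a star-shaped set. The case $\gamma\ge1/2$, $\eta=0$ of our theorem is thus within reach of existing methods. To our knowledge, the range $\gamma<1/2$ is new for general densities, as is the linear dependence on $\eta$ under these moment conditions.

We use several established ideas. That $\mathbb E[y\nabla\phi(x)/p(x)]$ is parallel to $\beta$ for general $\phi$ is the principle behind weighted average derivatives (Powell et al., 1989; Newey & Stoker, 1993). Our choice of $\phi$ starts from Lipschitz truncation (Acerbi & Fusco, 1984), versions of which preserve differential constraints (Breit et al., 2012). The tournament follows (Le Cam, 1973; Birgé, 1983), in the multiscale form of (Neykov, 2023). The contamination lower bound uses the two-point method of (Chen et al., 2018).

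## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. Throughout, $d\ge2$. A *plane* is a two-dimensional subspace $V\subset\mathbb R^d$, with orthogonal projection $P_V$, and $\nabla_V=P_V\nabla$. The loss is
$$\operatorname{dist}(u,v)=\min\{\|u-v\|,\|u+v\|\}.$$
Positive constants $c,C$ may change between lines. They depend only on the exponents $a,b$ and on the order $\ell$ below.

**Data.** We allow $\beta$ to lie in any known set $T\subset\mathbb S^{d-1}$, and $f$ to be any measurable function. An adversary who sees the whole sample may replace up to $\eta m$ pairs $(x_i,y_i)$ arbitrarily, where $0\le\eta\le1$.

**Stein's identities.** For $p\in W^{\ell,1}(\mathbb R^d)$ and $0\le j\le\ell$, put $S_j=(-1)^j\nabla^jp/p$. Thus $S_0=1$ and $S_1=S$. If $yS_\ell(x)$ is integrable, then
$$\mathbb E[yS_\ell(x)]=\lambda\beta^{\otimes\ell}\tag{2}$$
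for some $\lambda\in\mathbb R$. Indeed, if $v_1\perp\beta$, then $f(\langle x,\beta\rangle,\xi)$ is constant on lines parallel to $v_1$, while $\partial_{v_1}\cdots\partial_{v_\ell}p$ integrates to zero on almost every such line. The symmetric tensor in (2) therefore vanishes whenever one argument is orthogonal to $\beta$. For regular links, $\lambda$ is the mean of the $\ell$-th derivative of $f$.

**Local entropy.** Let $K(r)$ be the logarithm of the largest size of an $(r/32)$-separated subset of $\{v\in T:\operatorname{dist}(u,v)\le3r\}$, maximized over $u\in T$. Define
$$r_T(N)=\sup\{r\in(0,2]:Nr^2\le K(r)\},\qquad\sup\emptyset=0.$$

## 3. Recovery with first-order links

**Assumption 3.1.** The density $p$ belongs to $W^{1,1}(\mathbb R^d)$. For some $a\in(1,\infty]$ and $b\in(1,\infty)$ with $\gamma=1-1/a-1/b>0$,
$$\|y\|_a\le\sigma_y,\qquad\sup_{\|v\|=1}\|\langle S(x),v\rangle\|_b\le\sigma_S.$$
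We write $\sigma=\sigma_y\sigma_S$.

For example, let $x=x_0+\varrho\Gamma$, where $\Gamma\sim N(0,I_d)$ is independent of an arbitrary pair $(x_0,\varrho)$ with $\varrho>0$ and $\mathbb E\varrho^{-b}<\infty$. Then $S(x)=\mathbb E[\Gamma/\varrho\mid x]$, so one can take $\sigma_S=C\|1/\varrho\|_b$ in every dimension. If $x_0=0$, $d\ge3$ and $\varrho$ has density $2r$ on $(0,1)$, the Fisher information is infinite, but the score condition holds for every $b<2$.

### 3.1. Truncating the score without bias

**Theorem 3.1.** *Let $p\in W^{1,1}(\mathbb R^d)$ be a density, $V$ a plane, and $M>0$. There is a Borel map $g_{V,M}:\mathbb R^d\to V$ with the following properties, where $C$ is absolute.*

1. *$\|g_{V,M}\|\le CM$ everywhere.*
2. *$\mathbb E\|g_{V,M}(x)-P_VS(x)\|\le C\,\mathbb E(\|P_VS(x)\|-M)_+$.*
3. *For every $\beta\in\mathbb R^d$ and every bounded Borel $F$, the vector $\mathbb E[F(\langle x,\beta\rangle)g_{V,M}(x)]$ is a multiple of $P_V\beta$.*

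Ordinary clipping has the first two properties. The third holds exactly, at every level $M$, and $\beta$ need not lie in $V$.

### 3.2. The estimator and its rate

Fix $\tau,M>0$ and let $\tilde y=\operatorname{sign}(y)\min\{|y|,\tau\}$. For $u,v\in T$ with $\operatorname{dist}(u,v)>0$, set $V=\operatorname{span}(u,v)$ and
$$\bar Z_{uv}=\frac1m\sum_{i=1}^m\tilde y_i\,g_{V,M}(x_i).\tag{3}$$
We say that $u$ *beats* $v$ if $|\langle\bar Z_{uv},u\rangle|>|\langle\bar Z_{uv},v\rangle|$.

Put $r_j=2^{1-j}$. Before seeing the data, fix a point $u_0\in T$ and maximal $(r_j/32)$-separated subsets $\mathcal N_j$ of $T$. For $j=0,1,\dots$, proceed as follows.

1. The candidates are the points of $\mathcal N_j$ within distance $2r_j$ of $u_j$.
2. Let $u_{j+1}$ be a candidate that is not beaten by any candidate at distance at least $r_j/4$ from it, breaking ties in a fixed order. If there is none, set $u_{j+1}=u_j$.

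The output is $\hat\beta=u_J$, where $J$ is the first index with $r_J\le1/m$.

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $|\lambda|\ge\sigma/s$ for a given $s\ge1$. For a sufficiently small constant $c_0$, set*
$$\rho=(c_0/s)^{1/\gamma},\quad\tau=\sigma_y\rho^{-1/a},\quad M=\sigma_S\rho^{-1/b},\quad N=m\,s^{-\max\{2,1/\gamma\}}.$$
*For every $t\ge1$, with probability at least $1-e^{-t}$, whatever the adversary does,*
$$\operatorname{dist}(\hat\beta,\beta)\le C\Big(r_T(cN)+\sqrt{t/N}+s^{1/\gamma}\eta\Big).\tag{4}$$

The estimator uses neither $t$ nor $\eta$. Remarks 6.2 and 6.3 remove the need to know $s$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, each of the following holds with probability at least $1-e^{-t}$.*

*(a) If $G$ is $L$-Lipschitz and $T=\{G(\theta)/\|G(\theta)\|:\|\theta\|\le R,\ \|G(\theta)\|\ge1\}$, then for every $\delta>0$,*
$$\operatorname{dist}(\hat\beta,\beta)\le C\Big(\delta+\sqrt{\frac{k\log(1+64LR/\delta)+t}{N}}+s^{1/\gamma}\eta\Big).$$

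*(b) If $G$ is an $n$-layer ReLU network of width at most $d$, with arbitrary weights and offsets, and $T$ consists of the directions of its nonzero outputs, then*
$$\operatorname{dist}(\hat\beta,\beta)\le C\Big(\sqrt{\frac{kn\log(2d)+t}{N}}+s^{1/\gamma}\eta\Big).$$

In (a), any other positive lower bound on $\|G(\theta^*)\|$ only rescales $L$.

## 4. Higher-order links and optimality

The first-order coefficient can vanish, as it does in phase retrieval with a symmetric design. We then use (2) with $\ell\ge2$.

**Assumption 4.1.** With $a,b,\gamma,\sigma$ as before, $p\in W^{\ell,1}(\mathbb R^d)$ and $\|y\|_a\le\sigma_y$. For $1\le j\le\ell$ and all unit vectors $v_1,\dots,v_j$,
$$\|S_j(x)[v_1,\dots,v_j]\|_{b\ell/j}\le\sigma_S^{j/\ell}.$$

For $\ell=1$ this is Assumption 3.1. For each unordered pair $\{u,v\}$, choose signs so that $\langle u,v\rangle\ge0$, and put $z=(u+v)/\|u+v\|$. In (3), replace $g_{V,M}$ by the truncation of $P_VS_\ell[z,\dots,z,\cdot]$ given in Lemma 5.2. The rest of the estimator is unchanged.

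**Theorem 4.1.** *Suppose Assumption 4.1 holds and the coefficient in (2) satisfies $|\lambda|\ge\sigma/s$. Take $\rho,\tau,N$ as in Theorem 3.2, and $M^\ell=\sigma_S\rho^{-1/b}$. Then the conclusions of Theorem 3.2 and Corollary 3.1 hold.*

Let $\mathcal P_\ell(s)$ be the class of all models satisfying these hypotheses with $\beta\in T$.

**Theorem 4.2.** *There is a constant $s_0$ such that the following holds for $s\ge s_0$ and for every estimator, even one that knows $p$. In each case, some model in $\mathcal P_\ell(s)$ and some adversary force the stated error with probability at least $1/3$.*

*(a) Even when $\eta=0$, $\operatorname{dist}(\hat\beta,\beta)\ge c\,r_T(CN)$.*

*(b) If $T$ contains two points at distance $D\le c\,s^{1/\gamma}\eta$, then $\operatorname{dist}(\hat\beta,\beta)\ge D/2$.*

*(c) For $\ell=1$, an estimator $\hat\mu$ of the vector $\lambda\beta$ has $\|\hat\mu-\lambda\beta\|\ge c\,\sigma\max\{1/m,\eta\}^\gamma$.*

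A connected set $T$ realizes every distance below its diameter. Hence $r_T(N)\ge c\min\{N^{-1/2},\operatorname{diam}T\}$. Since $\hat\beta\in T$, parts (a) and (b) then match (4) for constant $t$, up to constant factors in the error and the sample size.

## 5. Proof of main results

### 5.1. Upper bounds

We need three lemmas, which are proved in Section 7. The first truncates a general gradient relative to the weight $p$.

**Lemma 5.1.** *Let $p,\phi\in W^{1,1}(\mathbb R^d)$ with $p\ge0$, let $V$ be a plane, and let $M>0$. Define the excess*
$$e=(\|\nabla_Vp\|-Mp)_++(\|\nabla_V\phi\|-Mp)_++M(|\phi|-p)_+.\tag{5}$$
*There is a Borel map $g:\mathbb R^d\to V$ such that, with $C$ absolute,*
$$\sup\|g\|\le CM,\qquad\int\|pg-\nabla_V\phi\|\le C\int e.$$
*Moreover, for every bounded Borel $F$, every $\beta\in\mathbb R^d$, and every $w\in V$ orthogonal to $\beta$,*
$$\int F(\langle x,\beta\rangle)\langle g(x),w\rangle\,p(x)\,dx=0.\tag{6}$$

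**Lemma 5.2.** *Under Assumption 4.1, let $\rho\in(0,1]$, $\tau=\sigma_y\rho^{-1/a}$ and $M^\ell=\sigma_S\rho^{-1/b}$. For every plane $V$ and unit $z\in V$, there is a map $g:\mathbb R^d\to V$, depending only on $p,V,z,M,\ell$, such that $Z=\tilde y\,g(x)$ satisfies $\mathbb EZ\in\mathbb R P_V\beta$ and*
$$\|\mathbb EZ-\lambda\langle\beta,z\rangle^{\ell-1}P_V\beta\|\le C\sigma\rho^\gamma,$$
$$\sup_{x,y}\|Z\|\le C\sigma\rho^{\gamma-1},\qquad\mathbb E\|Z\|^2\le C\sigma^2\max\{1,\rho^{2\gamma-1}\}.$$
*For $\ell=1$ one can take $g=g_{V,M}$.*

**Lemma 5.3.** *Let $\lambda\ne0$. Suppose that, for every pair, the uncorrupted summand $Z$ in (3) satisfies $\mathbb EZ\in\mathbb RP_V\beta$, $\sup_{x,y}\|Z\|\le B$, $\mathbb E\|Z\|^2\le A^2$, and*
$$\|\mathbb EZ-\lambda\langle\beta,z\rangle^{\ell-1}P_V\beta\|\le2^{-\ell-1}|\lambda|.\tag{7}$$
*Let $\varepsilon\ge\max\{1/m,\,2^{\ell+6}B\eta/|\lambda|\}$. Then $\operatorname{dist}(\hat\beta,\beta)\le5\varepsilon$ for all permitted corruptions, except with probability at most*
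$$4\sum_{j:\,r_j>\varepsilon}\exp\Big(K(r_j)-\frac{cm\lambda^2r_j^2}{A^2+B|\lambda|r_j}\Big).\tag{8}$$

*Proof of Theorem 3.1.* Apply Lemma 5.1 with $\phi=-p$. Then $e=2p(\|P_VS\|-M)_+$ almost everywhere, which gives the first two properties. A vector in $V$ orthogonal to $V\cap\beta^\perp$ is a multiple of $P_V\beta$, so (6) gives the third. ∎

*Proof of Theorems 3.2 and 4.1.* We have $\sigma\rho^\gamma=c_0\sigma/s\le c_0|\lambda|$. For small $c_0$, Lemma 5.2 therefore gives (7), with
$$B=C\sigma s^{1/\gamma-1},\qquad A^2=C\sigma^2\max\{1,s^{1/\gamma-2}\}.$$
The fraction in (8) increases with $|\lambda|$. Substituting $\sigma/s$ for $|\lambda|$ and using $r_j\le2$ shows that it is at least $2c_1Nr_j^2$, for a constant $c_1\in(0,1]$. Also $B/|\lambda|\le Cs^{1/\gamma}$. We may thus apply Lemma 5.3 with
$$\varepsilon=r_T(c_1N)+2\sqrt{t/(c_1N)}+Cs^{1/\gamma}\eta.$$
For $r_j>\varepsilon$, the definition of $r_T$ gives $K(r_j)<c_1Nr_j^2$. Hence (8) is at most $4\sum_{i\ge0}e^{-4^{i+1}t}\le e^{-t}$. This proves (4). ∎

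*Proof of Corollary 3.1, for any $\ell$.* In (a), normalization is 1-Lipschitz on vectors of norm at least one. An $(r/32)$-separated subset of $T$ thus lifts to an $r/(32L)$-separated subset of the latent ball. Comparing volumes gives $K(r)\le k\log(1+64LR/r)$, so
$$r_T(cN)\le\delta+\sqrt{k\log(1+64LR/\delta)/(cN)}.$$

For (b), we count linear pieces as in (Bora et al., 2017; Wei et al., 2019). Once the activation pattern of the earlier layers is fixed, the preactivations of a layer are affine in $\theta$. By Sauer's lemma they have at most $(d+1)^{k+1}$ patterns. So $T$ lies in a union of at most $(d+1)^{(k+1)n}$ subspaces of dimension at most $k+1$. Each contributes at most $C^{k+1}$ points to a local packing. Therefore $K(r)\le Ckn\log(2d)$ for all $r$, and (4) gives the claim. ∎

### 5.2. Lower bounds

*Proof of Theorem 4.2.* By rescaling $x$ and $y$, assume $\sigma_y=\sigma_S=1$. We may replace an index by its negative, since reflecting the link preserves the law of the data and $|\lambda|$.

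**A family of models.** Let $\alpha,\omega\in(0,1]$ and $h=C_1\alpha^{1/(b\ell)}$, where $C_1$ is a large constant. We choose $H$ large after all other parameters. Take
$$p=(1-\alpha)N(0,H^2I)+\alpha N(0,h^2I),\qquad y=(2\alpha)^{-1/a}\zeta\,\mathbf 1\{|\langle x,\beta\rangle|\le\sqrt H\},$$
where $\zeta\in\{-1,1\}$ has conditional mean $\frac\omega2\cos(\langle x,\beta\rangle/h-\ell\pi/2)$ given $x$.

For large $H$ we have $\mathbb P(y\ne0)\le2\alpha$, so $\|y\|_a\le1$. For $r\ge1$, the function $(u,v)\mapsto|u|^rv^{1-r}$ is convex on $\mathbb R\times(0,\infty)$. Applying this to the two components gives
$$\mathbb E|S_j[v_1,\dots,v_j]|^{b\ell/j}\le C(H^{-b\ell}+\alpha h^{-b\ell})\le1.$$
Thus Assumption 4.1 holds.

The wide component contributes $O(\alpha^{-1/a}H^{-\ell})$ to $\lambda$. Gaussian integration by parts on the narrow component then shows that, as $H\to\infty$,
$$\lambda\to\alpha(2\alpha)^{-1/a}h^{-\ell}\frac\omega2e^{-1/2}=c\,\omega\alpha^\gamma.$$
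For a large enough constant $s_0$, the model therefore lies in $\mathcal P_\ell(s)$ whenever $\omega\alpha^\gamma=s_0/s$.

Let $Q_\beta$ be the law obtained by setting $y=0$ on the wide component and dropping the indicator on the narrow one. Its total variation distance from the actual law tends to zero with growing $H$, uniformly in $\beta$. The probabilities of $\zeta=\pm1$ lie in $[1/4,3/4]$, so conditioning on the component and on $x$ yields
$$\mathrm{KL}(Q_\beta\|Q_{\beta'})\le C\alpha\omega^2\|\beta-\beta'\|^2,\qquad\mathrm{TV}(Q_\beta,Q_{\beta'})\le\alpha\omega\|\beta-\beta'\|.\tag{9}$$

**Part (a).** If $\gamma\le1/2$, take $\omega=1$ and $\alpha=(s_0/s)^{1/\gamma}$. Otherwise take $\alpha=1$ and $\omega=s_0/s$. In both cases $m\alpha\omega^2\le CN$.

Let $C_2$ be a large constant. We may assume $r_T(C_2N)>0$, and choose $r\ge r_T(C_2N)/2$ with $C_2Nr^2\le K(r)$. Take a packing attaining $K(r)$, and align the signs of its points with its center. By (9), the divergences between the corresponding laws $Q_\beta^{\otimes m}$ are at most $CNr^2\le K(r)/16$. Lemma 8.3 gives an error of at least $r/64$ with probability at least $2/5$ under one of them. For large $H$, this probability is at least $1/3$ under the actual model.

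**Part (b).** We may assume $D>0$. Take $\omega=1$ and $\alpha=(s_0/s)^{1/\gamma}$. By (9), the two actual laws are within total variation distance $\eta/4$ for large $H$. Couple the two samples optimally, pair by pair. By Markov's inequality, they differ in at most $\eta m$ places with probability at least $3/4$. On that event, an adversary can turn the first sample into the second. The two probabilities of an error at least $D/2$ thus sum to at least $3/4$.

**Part (c).** Fix $\beta\in T$ and write $X=\langle x,\beta\rangle$. Let $\alpha=c_2\max\{1/m,\eta\}$ for a small constant $c_2\le1/8$, let $h=C_1\alpha^{1/b}$, and take
$$p=(1-\alpha)N(0,C_1^2I)+\alpha N(H\beta,h^2I).$$
For $X\le H/2$, let $y=\zeta/2$, where the sign $\zeta$ has conditional mean $\sin(X/C_1)$. For $X>H/2$, let $y=(2\alpha)^{-1/a}\zeta/2$, where $\zeta$ has conditional mean $\pm\sin((X-H)/h)$.

Both models satisfy Assumption 3.1 by the preceding calculations. Their coefficients tend to $c_3(1-\alpha)\pm c_4\alpha^\gamma$, with constants $c_3\ge c_4>0$. Both therefore lie in $\mathcal P_1(s)$ when $c_2$ is small and $s_0$ is large. Their laws are within total variation distance $2\alpha$ for large $H$. As in (b), the observed samples can be made to agree with probability at least $3/4$, with no corruption needed if $\eta\le1/m$. The two targets are at least $c_4\alpha^\gamma$ apart, which proves the claim. ∎

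## 6. Some additional discussions

**Remark 6.1 (Mere integrability).** Let $\ell=1$, and assume only that $p\in W^{1,1}$, $\mathbb E[|y|\|S\|]<\infty$ and $\lambda\ne0$. Choose $\tau$ with $\mathbb E[|y-\tilde y|\|S\|]\le|\lambda|/8$, and then $M$ with $C\tau\mathbb E(\|S\|-M)_+\le|\lambda|/8$. Theorem 3.1 verifies the hypotheses of Lemma 5.3 with $A=B=C\tau M$. For a ReLU prior the error is again $O(\sqrt{(kn\log(2d)+t)/m}+\eta)$. Here the tuning and the constant depend on the model, but not on $m$, $t$ or $\eta$.

**Remark 6.2 (Unknown signal strength).** Given $t$ and $\eta$, the method of Lepski (1990) adapts to $s$. For $i\ge0$, compute $\hat\beta_i$ with $s=2^i$. Let $\varepsilon_i$ be the corresponding bound (4), with $t+2\log(i+2)$ in place of $t$. Find the least $i$ for which some point of $T$ is within $\varepsilon_{i'}$ of $\hat\beta_{i'}$ for all $i'\ge i$, and output such a point. With probability at least $1-e^{-t}$, the true $\beta$ qualifies at $i_*=\lceil\log_2(\sigma/|\lambda|)\rceil$. The error is then at most $2\varepsilon_{i_*}$.

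**Remark 6.3 (The finite variance case).** The first-order moment conditions of Wei et al. (2019) allow $a=b=4$. Whenever $\ell=1$, $\gamma\ge1/2$ and $\eta=0$, no bound on $\lambda$ is needed for tuning. Suppose $K(r)\le K_0$ for $r>\delta$, and take $\rho=(K_0+t)/m\le1$. Then, with probability at least $1-e^{-t}$,
$$|\lambda|\operatorname{dist}(\hat\beta,\beta)\le5|\lambda|\delta+C\sigma\sqrt{(K_0+t)/m}.$$
This is trivial unless $\sigma\sqrt\rho\le c|\lambda|$. In that case (7) holds, with $A=C\sigma$ and $B=C\sigma/\sqrt\rho$. Take $\varepsilon=\delta+C\sigma\sqrt\rho/|\lambda|$. The fraction in (8) is then at least $c(K_0+t)|\lambda|r_j/(\sigma\sqrt\rho)$, and the sum is at most $e^{-t}$.

The scale can also be recovered here. Let $\hat\lambda$ be a median-of-means estimate of $\mathbb E[y\langle S,\hat\beta\rangle]$ from $m$ fresh observations. If $t\le cm$, then with conditional probability at least $1-e^{-t}$,
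$$\|\hat\lambda\hat\beta-\lambda\beta\|\le|\lambda|\operatorname{dist}(\hat\beta,\beta)+C\sigma\sqrt{t/m}.$$
Theorem 4.2(c) rules out this rate for $\lambda\beta$ when $\gamma<1/2$.

**Remark 6.4 (Limitations).** Our estimator searches exponentially large nets, and its truncated scores are defined through a weak limit. We therefore do not address the computational question in Remark 7.1 of Wei et al. (2019). Also, the moment condition is directional. For independent coordinates whose scores have infinite variance, $\sigma_S$ can grow with $d$.

## 7. Proof of technical lemmas in Section 5.1

### 7.1. A weighted Lipschitz truncation in the plane

A Lipschitz approximation alone does not suffice, because we will divide its gradient by $p$. We must also make it flat where $p$ is small. We achieve this by collapsing a small family of horizontal and vertical lines. In this section $|E|$ denotes the Lebesgue measure of a set $E$.

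**Lemma 7.1.** *Let $p,\phi\in C^1(\mathbb R^2)\cap W^{1,1}(\mathbb R^2)$ with $p\ge0$, and define $e$ by (5) with $V=\mathbb R^2$. There is $\tilde\phi\in W^{1,1}(\mathbb R^2)$ such that, with $C$ absolute,*
$$\|\nabla\tilde\phi\|\le CMp\quad\text{a.e.},\qquad\int\|\nabla\tilde\phi-\nabla\phi\|\le C\int e.$$

*Proof.* By dilation, assume $M=1/2$. Then
$$\|\nabla p\|\le p/2+e,\qquad\|\nabla\phi\|\le p/2+e,\qquad|\phi|\le p+2e.\tag{10}$$

**1. Localization.** Fix a smooth $\chi\ge0$, supported in $[1/8,7/8]^2$, whose translates by $\frac12\mathbb Z^2$ sum to one. Let $Q=[0,1]^2$ and $\nu=\int_Qe$. We will construct a Lipschitz function $\phi_Q$, supported in $Q$, such that
$$\|\nabla\phi_Q\|\le Cp\quad\text{a.e.},\qquad\int\|\nabla\phi_Q-\nabla(\chi\phi)\|\le C\nu.\tag{11}$$
This suffices. The translates of $Q$ have bounded overlap, and $\int|\phi_Q|\le\int\|\nabla\phi_Q\|\le C\int_Qp$. The sum of the corresponding functions thus converges in $W^{1,1}$ and has the required properties.

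If $\nu\ge\frac1{128}\int_Qp$, take $\phi_Q=0$. Then (11) follows from (10). In the remaining case, multiply $p$ and $\phi$ by a common constant so that $\int_Qp=1$ and $\nu<1/128$.

**2. Bounds on the weight.** Define
$$e_1(x_1)=\int_0^1e(x_1,x_2)\,dx_2,\qquad e_2(x_2)=\int_0^1e(x_1,x_2)\,dx_1.$$
The sets $U_i=\{e_i>1/16\}$ are relatively open in $[0,1]$, and $|U_i|\le16\nu<1/8$.

On a horizontal or vertical unit segment $I\subset Q$, (10) gives
$$\max_Ip-\min_Ip\le\tfrac12\max_Ip+\int_Ie.$$
Hence $\max_Ip\le2\min_Ip+2\int_Ie$. Joining any $x,x'\in Q$ through the point $(x_1',x_2)$, we get
$$p(x)\le4p(x')+4e_1(x_1')+2e_2(x_2).$$
Averaging over $x'\in Q$ gives $p(x)\le5+2e_2(x_2)$. Averaging instead over $x\in Q$ gives $1\le4p(x')+4e_1(x_1')+2\nu$. The coordinates can be exchanged, so for $x\in Q$ and $i=1,2$,
$$x_i\notin U_i\quad\Longrightarrow\quad p(x)\ge1/8.\tag{12}$$
The upper bound on $p$ and (10) also show that, on $Q$,
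$$|\phi|+\|\nabla\phi\|\le8+e_*,\tag{13}$$
where $e_*(x)=3(e(x)+e_2(x_2))\mathbf 1_Q(x)$ has integral $6\nu$.

**3. Lipschitz approximation.** Fix a smooth cutoff $\chi_0$, with values in $[0,1]$, supported in $Q$ and equal to one on the support of $\chi$. With $\mathcal M$ the maximal operator, put
$$\Omega=\{x\in Q:e_*(x)\le1,\ \mathcal Me_*(x)\le1\}.$$
By Lemma 8.2 and (13), $|Q\setminus\Omega|\le C\nu$, and $\chi_0\phi$ is $C$-Lipschitz and bounded by $9$ on $\Omega$. Extend it from $\Omega$ to a $C$-Lipschitz function $\psi$ on $\mathbb R^2$ with $|\psi|\le9$. Then $\chi\psi$ is $C$-Lipschitz and equals $\chi\phi$ on $\Omega$.

**4. Collapsing the exceptional lines.** Let $I(u,v)$ denote the interval between $u$ and $v$. For $u\in[0,1]$, define
$$\kappa_i(u)=\min_{v\in[0,1]}\big\{v+2|I(u,v)\setminus U_i|\big\}.$$
The definition gives
$$|\kappa_i(u)-\kappa_i(u')|\le2|I(u,u')\setminus U_i|,\qquad\max\{0,u-|U_i|\}\le\kappa_i(u)\le u.$$
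Thus $\kappa_i$ is 2-Lipschitz and locally constant on $U_i$. Moreover, $\kappa_i(0)=0$ and $\kappa_i(1)>7/8$.

If $\kappa_i(u)<u$, then some $v<u$ satisfies $|[v,u]\cap U_i|>(u-v)/2$. The one-dimensional maximal inequality therefore yields
$$|\{u:\kappa_i(u)\ne u\}|\le C|U_i|\le C\nu.\tag{14}$$

**5. Verification.** On $Q$, define
$$\phi_Q(x)=(\chi\psi)\big(\kappa_1(x_1),\kappa_2(x_2)\big).$$
This function is $C$-Lipschitz and vanishes on $\partial Q$. Extend it by zero.

Where $x_i\in U_i$, we have $\partial_i\phi_Q=0$. Where $x_i\notin U_i$, (12) gives $|\partial_i\phi_Q|\le C\le8Cp$. This proves the first part of (11).

By Step 3 and (14), $\phi_Q=\chi\phi$ outside a set $E\subset Q$ with $|E|\le C\nu$. The gradients agree almost everywhere outside $E$. By (13),
$$\int\|\nabla\phi_Q-\nabla(\chi\phi)\|\le C\int_E(1+e_*)\le C\nu.$$
This is the second part of (11). ∎

### 7.2. Proof of Lemma 5.1

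*Proof.* We apply Lemma 7.1 on slices parallel to $V$. Write $\mathbb R^d=V\times V^\perp$. Form $p_j$ and $\phi_j$ by averaging $p$ and $\phi$ over dyadic cubes of side $2^{-j}$ in $V^\perp$, and then mollifying at scale $2^{-j}$ in $V$ with a nonnegative kernel. These operations commute with $\nabla_V$, so
$$(p_j,\phi_j,\nabla_Vp_j,\nabla_V\phi_j)\to(p,\phi,\nabla_Vp,\nabla_V\phi)\quad\text{in }L^1.$$
The excess (5) is a Lipschitz function of this quadruple. Its integral therefore converges to $\int e$.

For each dyadic cube, apply Lemma 7.1 to the corresponding functions on $V$. There are countably many cubes, so we obtain a measurable function $\tilde\phi_j$ on $\mathbb R^d$ with
$$\nabla_V\tilde\phi_j=p_jg_j,\qquad\|g_j\|\le CM,\qquad\limsup_j\int\|p_jg_j-\nabla_V\phi\|\le C\int e.$$
If $w\in V$ is orthogonal to $\beta$, then $F(\langle x,\beta\rangle)$ is constant on lines parallel to $w$. Each slice of $\tilde\phi_j$ lies in $W^{1,1}(V)$, so $\partial_w\tilde\phi_j$ integrates to zero on almost every such line. Hence (6) holds with $p_jg_j$ in place of $pg$.

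Pass to a subsequence along which $g_j$ converges weak-* in $L^\infty$ to some $g$. Since $p_j\to p$ in $L^1$ and the $g_j$ are uniformly bounded, $p_jg_j\to pg$ weakly in $L^1$. Identity (6) passes to this limit, and the error bound follows from weak lower semicontinuity of the norm. Finally, choose a Borel representative of $g$ bounded by $CM$ everywhere. ∎

### 7.3. Proof of Lemma 5.2

*Proof.* Rescale so that $\sigma_y=\sigma_S=1$. Put $\Lambda=M^\ell=\rho^{-1/b}$ and $W=P_VS_\ell[z,\dots,z,\cdot]$. Apply Lemma 5.1 with
$$\phi=(-1)^\ell M^{1-\ell}\partial_z^{\ell-1}p,$$
and let $g$ be $M^{\ell-1}$ times the resulting map. Then $\|g\|\le C\Lambda$. Since the derivatives of $p$ vanish almost everywhere on $\{p=0\}$,
$$\begin{aligned}\mathbb E\|g-W\|\le C\,\mathbb E\Big[&M^{\ell-1}(\|P_VS_1\|-M)_++(\|W\|-M^\ell)_+\\&+M(|S_{\ell-1}[z,\dots,z]|-M^{\ell-1})_+\Big].\end{aligned}$$
The last term is zero when $\ell=1$. Every other term has the form $M^{\ell-j}(X-M^j)_+$ with $1\le j\le\ell$. Assumption 4.1 and $\dim V=2$ give $\mathbb EX^{b\ell/j}\le C$. Using $(X-u)_+\le X^ru^{1-r}$ for $r\ge1$, we obtain
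$$\mathbb E\|g-W\|\le C\Lambda^{1-b}=C\Lambda\rho.\tag{15}$$

The conditional mean of $\tilde y$ is a bounded function of $\langle x,\beta\rangle$, so (6) gives $\mathbb EZ\in\mathbb RP_V\beta$. Also $\|Z\|\le C\tau\Lambda=C\rho^{\gamma-1}$.

By (2), $\mathbb E[yW]=\lambda\langle\beta,z\rangle^{\ell-1}P_V\beta$. Since $\mathbb P(|y|>\tau)\le\rho$, Hölder's inequality and (15) give
$$\|\mathbb EZ-\mathbb E[yW]\|\le\tau\mathbb E\|g-W\|+\mathbb E\big[|y|\|W\|\mathbf 1\{|y|>\tau\}\big]\le C\rho^\gamma.$$

For the second moment, let $W'=W\mathbf 1\{\|W\|\le\Lambda\}$. Then $\|g-W'\|\le C\Lambda$ and $\mathbb E\|g-W'\|\le C\Lambda\rho$. Consequently
$$\mathbb E\|Z\|^2\le2\mathbb E\|\tilde yW'\|^2+C\tau^2\Lambda^2\rho=2\mathbb E\|\tilde yW'\|^2+C\rho^{2\gamma-1}.$$
With $q=1/(1-\gamma)$, Hölder's inequality gives $\mathbb E\|yW\|^q\le C$. If $\gamma\ge1/2$, then $q\ge2$ and $\mathbb E\|\tilde yW'\|^2\le C$. Otherwise,
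$$\mathbb E\|\tilde yW'\|^2\le C(\tau\Lambda)^{2-q}=C\rho^{2\gamma-1}.$$
This proves the last bound. ∎

### 7.4. Proof of Lemma 5.3

*Proof.* Fix $j$ with $r_j>\varepsilon$. Let $u$ be a point of $\mathcal N_j$ nearest to $\beta$, so that $\operatorname{dist}(u,\beta)\le r_j/32$. Consider any $v\in\mathcal N_j$ with
$$\operatorname{dist}(v,\beta)\le3r_j,\qquad D:=\operatorname{dist}(u,v)\ge r_j/4.\tag{16}$$
These points do not depend on the data, and there are at most $e^{K(r_j)}$ of them.

**One comparison.** Choose the signs of $u$ and $v$ so that $\|u-\beta\|\le D/8$ and $\|u-v\|=D\le\sqrt2$. Put $w_-=(u-v)/D$ and $w_+=(u+v)/\|u+v\|$, so that $z=\pm w_+$. Then
$$\langle\beta,w_-\rangle\ge\frac D2-\frac D8\ge\frac{r_j}{16},\qquad\langle\beta,w_+\rangle\ge\frac1{\sqrt2}-\frac{\sqrt2}8\ge\frac12\ge\frac{r_j}{16}.$$
Write $\mathbb EZ=\lambda'P_V\beta$. Since $\|P_V\beta\|\ge|\langle\beta,z\rangle|\ge1/2$, condition (7) implies $|\lambda'|\ge2^{-\ell}|\lambda|$.

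The point $u$ beats $v$ exactly when $\langle\bar Z_{uv},w_-\rangle\langle\bar Z_{uv},w_+\rangle>0$. This holds if
$$\|\bar Z_{uv}-\mathbb EZ\|<2^{-\ell-4}|\lambda|r_j,$$
because both factors then have the sign of $\lambda'$. Any permitted corruption moves $\bar Z_{uv}$ by at most $2B\eta\le2^{-\ell-5}|\lambda|r_j$. It is therefore enough that the uncorrupted average deviate from $\mathbb EZ$ by less than $2^{-\ell-5}|\lambda|r_j$. By Lemma 8.1 and a union bound, this holds for all $j$ with $r_j>\varepsilon$ and all $v$ in (16), except with probability at most (8).

**The iteration.** We work on this event. Initially $\operatorname{dist}(u_0,\beta)\le r_0$. Suppose that $\operatorname{dist}(u_j,\beta)\le r_j$ and $r_j>\varepsilon$. Then the point $u$ above is a candidate, and every candidate lies within $3r_j$ of $\beta$. So $u$ beats every candidate at distance at least $r_j/4$ from it. It follows that $u$ is eligible in step 2 of the estimator, and that every eligible point is within $r_j/4$ of $u$. Therefore
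$$\operatorname{dist}(u_{j+1},\beta)\le r_j/4+r_j/32\le r_{j+1}.$$

Let $j_*$ be the first index with $r_{j_*}\le\varepsilon$. Since $\varepsilon\ge1/m$, we have $j_*\le J$, and induction gives $\operatorname{dist}(u_{j_*},\beta)\le\varepsilon$. Whatever happens in later rounds, the iterate moves by at most $\sum_{j\ge j_*}2r_j\le4\varepsilon$. ∎

## 8. Some probability and analysis tools

The first tool is the scalar Bernstein inequality applied to two coordinates.

**Lemma 8.1.** *Let $\bar Z$ be the average of $m$ independent copies of a random vector $Z$ in a plane, with $\|Z\|\le B$ and $\mathbb E\|Z\|^2\le A^2$. For $u>0$,*
$$\mathbb P(\|\bar Z-\mathbb EZ\|\ge u)\le4\exp\Big(-\frac{cmu^2}{A^2+Bu}\Big).$$

The following facts are classical; see (Evans & Gariepy, 1992; Hajłasz, 1996). Here $\mathcal M$ is the uncentered Hardy–Littlewood maximal operator.

**Lemma 8.2.**

1. *In dimensions one and two, $|\{\mathcal Mh>u\}|\le Cu^{-1}\int|h|$ for $u>0$.*
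2. *If $h\in C^1(\mathbb R^2)$ has compact support, then for all $x,x'$,*
$$|h(x)-h(x')|\le C\|x-x'\|\big(\mathcal M\|\nabla h\|(x)+\mathcal M\|\nabla h\|(x')\big).$$
3. *A bounded Lipschitz function on a subset of $\mathbb R^2$ extends to $\mathbb R^2$ with the same bound and Lipschitz constant.*
4. *If $h\in W^{1,1}(\mathbb R^d)$, then $\nabla h=0$ almost everywhere on $\{h=0\}$. For each direction $w$, the derivative $\partial_wh$ integrates to zero on almost every line parallel to $w$.*

The last tool follows from Fano's inequality when $J\ge4$, and from Pinsker's inequality when $J=2,3$; see (Tsybakov, 2009, Chapter 2).

**Lemma 8.3.** *If $J\ge2$ probability measures have pairwise Kullback–Leibler divergences at most $(\log J)/16$, then every test between them errs with probability at least $2/5$ under one of them.*

## References

Acerbi, E. and Fusco, N. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*, 1984.

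Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

Bora, A., Jalal, A., Price, E., and Dimakis, A. G. Compressed sensing using generative models. *ICML*, 2017.

Breit, D., Diening, L., and Fuchs, M. Solenoidal Lipschitz truncation and applications in fluid mechanics. *J. Differential Equations*, 2012.

Chen, J. and Liu, Z. Efficient algorithms for non-Gaussian single index models with generative priors. *AAAI*, 2024.

Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.

Dey, D., Bhore, S., and Ghosh, A. Optimal regret for single index bandits. arXiv:2605.09454, 2026.

Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

Hajłasz, P. Sobolev spaces on an arbitrary metric space. *Potential Anal.*, 1996.

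Jalal, A., Liu, L., Dimakis, A. G., and Caramanis, C. Robust compressed sensing using generative models. *NeurIPS*, 2020.

Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

Liu, Z. and Scarlett, J. The generalized Lasso with nonlinear observations and generative priors. *NeurIPS*, 2020.

Liu, Z., Wang, X., and Liu, J. Misspecified phase retrieval with generative priors. *NeurIPS*, 2022.

Lugosi, G. and Mendelson, S. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

Newey, W. K. and Stoker, T. M. Efficiency of weighted average derivative estimators and index models. *Econometrica*, 1993.

Neykov, M. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023.

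Peng, T., Prasadan, A., and Neykov, M. Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063, 2026.

Powell, J. L., Stock, J. H., and Stoker, T. M. Semiparametric estimation of index coefficients. *Econometrica*, 1989.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wei, X., Yang, Z., and Wang, Z. On the statistical rate of nonlinear recovery in generative models with heavy-tailed data. *ICML*, 2019.

Yang, Z., Balasubramanian, K., and Liu, H. High-dimensional non-Gaussian single index models via thresholded score function estimation. *ICML*, 2017.
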